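# A SHORT PROOF OF YONG'S MAXIMUM PRINCIPLE FOR DISTRIBUTED PARAMETER SYSTEMS WITH MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $A$ generate a $C_0$-semigroup on a Banach space $X$, and let the state be a mild solution of

$$\dot x(t)=Ax(t)+f(t,x(t),u(t)),\qquad t\in[0,T].\tag{1.1}$$

In [15], Yong studied the following problem.

**Problem MC.** Among the pairs $(x(\cdot),u(\cdot))$ that solve (1.1) and satisfy

$$h(x(0),x(T))=0,\tag{1.2}$$

$$g(t,x(t),u(t))=0,\qquad\text{a.e. }t\in[0,T],\tag{1.3}$$

find one that minimizes $J=\int_0^Tf^0(t,x(t),u(t))\,dt$.

He takes $g$ and $h$ nonnegative and Lipschitz in the state variables, distance functions being the model case. His main result [15, Theorem 2.4] attaches to an optimal pair a nonzero triplet $(\psi(\cdot),\psi^0,\varphi^0)$ satisfying an adjoint inclusion, a maximum condition and a transversality condition. His argument uses Ekeland's principle, spike variations, and a weak\* limit that is kept away from zero by a finite codimension hypothesis.

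We prove this theorem, in its full generality, by exhibiting the triplet: it is $(0,0,-1)$. The verification takes a few lines (Section 3) and uses only the inequality $g\ge0$ and the definitions. It also shows that the theorem, as stated, does not distinguish optimal pairs from other admissible pairs.

One may then ask whether the hypotheses of [15] give the more informative conclusion $(\psi(\cdot),\psi^0)\ne0$. They do not, even when $g\equiv0$. In Section 4 we give two problems satisfying all those hypotheses whose only multipliers are the positive multiples of $(0,0,-1)$. In Section 5 we do obtain $(\psi(\cdot),\psi^0)\neq0$, with the sign in the transversality condition reversed, under additional assumptions: $X$ is separable and reflexive, the control space is separable, the mixed constraint has an exact penalty, and the finite codimension hypothesis holds for a bounded, uniformly tangent set. The proof of Yong's theorem does not depend on these two sections.

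Multipliers that fit every admissible pair are a familiar phenomenon. See [1, 7] for state constraints and [2] for nonregular mixed constraints. Our proof is an instance of this phenomenon, which we have not seen pointed out for [15]. The finite codimension method comes from [6, 10, 11]; see [12] for recent developments. The method of Section 5 is not new. Its alternative between an exact penalty and an abnormal multiplier is closest to the work of Kipka and Ledyaev [8], and its tangency hypothesis is a dual form of the uniform tangent sets of Krastanov and Ribarska [9] (see also [3]).

## 2. Assumptions and the main result

Let $U$ be a metric space and $\mathcal U$ the set of measurable maps $[0,T]\to U$. The standing hypotheses are those of [15].

**(H1)** $A$ generates a $C_0$-semigroup $e^{At}$ on $X$.

**(H2)** The maps $f,f^0,g$ on $[0,T]\times X\times U$ take values in $X$, $\mathbf R$ and $[0,\infty)$, respectively. They are strongly measurable in $t$, continuous in $u$, $L$-Lipschitz in $x$, and bounded by $L$ at $x=0$. The map $f$ is continuously Fréchet differentiable in $x$. The function $h:X\times X\to[0,\infty)$ is Lipschitz.

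A mild solution of (1.1) with $u(\cdot)\in\mathcal U$ that satisfies (1.2) and (1.3) is an *admissible pair*. For such a pair $(\bar x(\cdot),\bar u(\cdot))$ we write $\bar z=(\bar x(0),\bar x(T))$.

For a Lipschitz function $\ell$ on a Banach space $Z$, Clarke's directional derivative and generalized gradient [4] are

$$\ell^\circ(z;w)=\limsup_{z'\to z,\ \rho\downarrow0}\frac{\ell(z'+\rho w)-\ell(z')}{\rho},\qquad \partial\ell(z)=\{a\in Z^*:\langle a,w\rangle\le\ell^\circ(z;w)\ \ \forall w\in Z\}.$$

As in [15], put

$$\mathcal T_\ell(z)=\{w:\langle a,w\rangle\le0\ \ \forall a\in\partial\ell(z)\},\qquad \mathcal N_\ell(z)=\{a:\langle a,w\rangle\le0\ \ \forall w\in\mathcal T_\ell(z)\},$$

$$H(t,x,u,\psi,\psi^0,\varphi^0)=\langle\psi,f(t,x,u)\rangle+\psi^0f^0(t,x,u)+\varphi^0g(t,x,u).$$

Yong makes two further assumptions. The first is:

**(H3)** There is $\delta>0$ such that $|a^0|^2+|a^1|^2\ge\delta^2$ whenever $(a^0,a^1)\in\partial h(z)$, $h(z)>0$ and $z$ is sufficiently close to $\bar z$.

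For the second, let $F(t)=f_x(t,\bar x(t),\bar u(t))$, and let $G(t,s)$ be the evolution operator of the mild equation $\dot\xi=(A+F(t))\xi$. For $S\subset X\times X$ define

$$\mathcal R=\Big\{\int_0^TG(T,r)\big[f(r,\bar x(r),v(r))-f(r,\bar x(r),\bar u(r))\big]dr:\ v\in\mathcal U\Big\},$$

$$\mathcal Q(S)=\{s_1-G(T,0)s_0:(s_0,s_1)\in S\},\qquad \mathcal Q=\mathcal Q(\mathcal T_h(\bar z)).$$

A subset of $X$ is *finite-codimensional* if its closed convex hull contains a translate of a ball of a closed subspace of finite codimension. The second assumption is that $\mathcal R-\mathcal Q$ has this property.

**Theorem 2.1 (Maximum Principle).** *Assume (H1) and (H2), and let $(\bar x(\cdot),\bar u(\cdot))$ be admissible. Then there is $(\psi(\cdot),\psi^0,\varphi^0)\in C([0,T];X^*)\times\mathbf R\times\mathbf R$ such that*

$$(\psi(\cdot),\psi^0,\varphi^0)\ne0,\tag{2.1}$$

$$\psi^0\le0,\qquad\varphi^0\le0,\tag{2.2}$$

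$$\begin{gathered}\psi(t)=e^{A^*(T-t)}\psi(T)+\int_t^Te^{A^*(r-t)}\zeta(r)\,dr,\qquad t\in[0,T],\\ \zeta(r)\in\partial_xH(r,\bar x(r),\bar u(r),\psi(r),\psi^0,\varphi^0),\qquad\text{a.e. }r,\end{gathered}\tag{2.3}$$

$$H(t,\bar x(t),\bar u(t),\psi(t),\psi^0,\varphi^0)=\max_{u\in U}H(t,\bar x(t),u,\psi(t),\psi^0,\varphi^0),\qquad\text{a.e. }t,\tag{2.4}$$

$$(-\psi(0),\psi(T))\in\mathcal N_h(\bar z).\tag{2.5}$$

Conditions (2.1)–(2.5) are exactly (2.16)–(2.20) of [15]. Theorem 2.4 of that paper is the special case in which the pair is optimal, (H3) holds, and $\mathcal R-\mathcal Q$ is finite-codimensional.

## 3. Proof of the main result

Take

$$\psi(\cdot)=0,\qquad\zeta(\cdot)=0,\qquad\psi^0=0,\qquad\varphi^0=-1.$$

Then (2.1), (2.2), (2.5) and the integral equation in (2.3) hold, and $H=-g$. By (H2) and (1.3), for almost every $t$,

$$-g(t,x,u)\le0=-g(t,\bar x(t),\bar u(t))\qquad\text{for all }(x,u)\in X\times U.\tag{3.1}$$

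Setting $x=\bar x(t)$ gives (2.4). Setting $u=\bar u(t)$ shows that $\ell=-g(t,\cdot,\bar u(t))$ attains its maximum at $\bar x(t)$. Hence, choosing $z'=\bar x(t)-\rho w$ in the definition of $\ell^\circ$,

$$\ell^\circ(\bar x(t);w)\ge\limsup_{\rho\downarrow0}\frac{\ell(\bar x(t))-\ell(\bar x(t)-\rho w)}{\rho}\ge0\qquad\text{for all }w\in X.$$

Thus $0\in\partial\ell(\bar x(t))$, which is the inclusion in (2.3). ∎

## 4. Sharpness of the main result

In both examples below, $T=1$, $A=0$, $U=[-1,1]$, $f^0(t,x,u)=u$ and $(\bar x,\bar u)=(0,0)$. The function $h$ is the distance $d_\Omega$ to a closed convex set $\Omega$. Such a function satisfies (H3) with $\delta=1$: if $a\in\partial h(z)$, then $h(z)\le\langle a,z-\omega\rangle$ for all $\omega\in\Omega$, so $h(z)\le|a|h(z)$. Also, $H$ does not depend on $x$ in these examples, so (2.3) makes $\psi$ constant.

**Example 4.1.** Let $X=\mathbf R$, $f=0$, $g=u^2$ and $\Omega=\{0\}\times\mathbf R$. The pair $(0,0)$ is the only admissible one, hence optimal. Finite codimension is automatic.

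Since $\mathcal N_h(\bar z)=\mathbf R\times\{0\}$, condition (2.5) gives $\psi=0$. By (2.4), $\psi^0u+\varphi^0u^2$ is maximal at $u=0$, and so $\psi^0=0$.

**Example 4.2.** Let $X=\ell^2$, $g\equiv0$ and $f(t,x,u)=ub$, where $b=(1/n)_{n\ge1}$. Let $\Omega=\{0\}\times M$, where

$$M=\{y\in\ell^2:|y_n|\le n^{-2}\text{ for all }n\}.$$

This Hilbert cube is the standard example of a convex set with empty interior and no supporting hyperplane at $0$. An admissible pair has $x(1)=Jb\in M$, which forces $J=0$. Thus $(0,0)$ is optimal.

If $(a^0,a^1)\in\partial h(\bar z)$, then $\langle a^1,y\rangle\le h(0,y)=0$ for all $y\in M$, so $a^1=0$. Therefore $\{0\}\times X\subset\mathcal T_h(\bar z)$. This has two consequences. First, $\mathcal R-\mathcal Q=X$, which is finite-codimensional. Second, (2.5) gives $\psi(1)=0$, hence $\psi=0$. Now $H=\psi^0u$, and (2.4) gives $\psi^0=0$.

In each example all the hypotheses of [15, Theorem 2.4] hold, and the triplet of Section 3 is the only one up to a positive factor. This remains true if the sign in (2.5) is reversed. Consequently, (2.1) cannot be strengthened to $(\psi(\cdot),\psi^0)\ne0$ under those hypotheses.

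**Remark 4.3.** For $g\equiv0$, the construction in [15] gives $\varphi^0=0$ (see (3.35) and (3.57) there), and so it would give $(\psi(\cdot),\psi^0)\neq0$. Example 4.2 shows that this argument has a gap. Its estimate (3.46) is asserted to be uniform on bounded subsets of $\mathcal T_h(\bar z)$, but the weak\* upper semicontinuity of $\partial h$ does not provide that uniformity. The statement of the theorem is nevertheless true, by Section 3.

## 5. A nondegenerate maximum principle

We add one hypothesis to exclude each example.

**(H4)** For some $K\ge0$, the pair $(\bar x(\cdot),\bar u(\cdot))$ minimizes $J+K\int_0^Tg\,dt$ among the solutions of (1.1) that satisfy (1.2).

**(H5)** There is a bounded set $S\subset X\times X$ such that $\mathcal R-\mathcal Q(S)$ is finite-codimensional and

$$\limsup_{k\to\infty}\ \sup_{s\in S}\langle a_k,s\rangle\le0\qquad\text{whenever }z_k\to\bar z,\quad h(z_k)>0,\quad a_k\in\partial h(z_k).\tag{5.1}$$

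When $g\equiv0$, (H4) is just optimality. When $\dim X<\infty$, (H5) holds with $S=\{0\}$. When $h=d_\Omega$ with $\Omega$ closed and convex, every bounded $S\subset\Omega-\bar z$ satisfies (5.1), because $\langle a_k,\omega-\bar z\rangle\le|z_k-\bar z|$ for $\omega\in\Omega$.

**Theorem 5.1.** *Let $X$ be separable and reflexive, let $U$ be separable, and let $(\bar x(\cdot),\bar u(\cdot))$ be admissible. Assume (H1)–(H5). Then there is a triplet in $C([0,T];X^*)\times\mathbf R\times\mathbf R$ satisfying (2.2)–(2.4) and*

$$(\psi(\cdot),\psi^0)\ne0,\qquad\varphi^0=K\psi^0,\qquad(\psi(0),-\psi(T))\in\partial h(\bar z)\subset\mathcal N_h(\bar z).$$

The last condition has the opposite sign to (2.5), and this change is necessary. Take $X=\mathbf R$, $A=0$, $U=[-1,1]$, $f=u$, $f^0=-u$, $g=0$ and $h=d_\Omega$ with $\Omega=\{0\}\times(-\infty,0]$. At the optimal pair $(0,0)$, condition (2.4) gives $\psi\equiv\psi^0\le0$, whereas (2.5) would require $\psi(T)\ge0$.

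For the proof we replace $f^0$ by $f^0+Kg$ and $g$ by $0$. We may thus assume that $g\equiv0$ and that the pair is optimal.

Identify controls that agree a.e., and give $P=X\times\mathcal U$ the metric

$$d\big((x_0,u),(x_0',u')\big)=|x_0-x_0'|+\operatorname{meas}\{u\ne u'\}.$$

This space is complete, since by the Borel–Cantelli lemma the controls of a rapidly Cauchy sequence are eventually constant at almost every $t$. For $p=(x_0,u)\in P$, let $x_p$ be the trajectory and $z_p=(x_p(0),x_p(T))$. Put $\bar p=(\bar x(0),\bar u)$. By Gronwall's inequality, $p\mapsto x_p\in C([0,T];X)$ and $p\mapsto J(p)$ are Lipschitz on bounded sets.

Given $p$, $v\in\mathcal U$ and $\phi\in\{f,f^0\}$, write $\Delta_v\phi(t)=\phi(t,x_p(t),v(t))-\phi(t,x_p(t),u(t))$. For $y\in X$, let $\xi=\xi_p^{y,v}$ solve

$$\xi(t)=e^{At}y+\int_0^te^{A(t-r)}\big[f_x(r,x_p(r),u(r))\xi(r)+\Delta_vf(r)\big]dr.\tag{5.2}$$

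**Lemma 5.2.** *Let $\lambda,\varepsilon\ge0$, and suppose that $p=(x_0,u)$ is a local minimizer of $p'\mapsto\lambda J(p')+h(z_{p'})+\varepsilon d(p',p)$. Put $\ell_t=\lambda f^0(t,\cdot,u(t))$. Then there are $a=(a^0,a^1)\in\partial h(z_p)$ and $\gamma\in L^\infty(0,T;X^*)$, with $\gamma(t)\in\partial\ell_t(x_p(t))$ a.e., such that for all $y\in X$ and $v\in\mathcal U$ the function $\xi=\xi_p^{y,v}$ satisfies*

$$\langle a^0,y\rangle+\langle a^1,\xi(T)\rangle+\int_0^T\big[\langle\gamma,\xi\rangle+\lambda\Delta_vf^0\big]dt\ge-\varepsilon(|y|+T).\tag{5.3}$$

*Proof.* On $X\times X\times L^1(0,T;X)$ consider the continuous sublinear functional

$$q(w_0,w_1,\eta)=h^\circ(z_p;(w_0,w_1))+\int_0^T\ell_t^\circ(x_p(t);\eta(t))\,dt.$$

The integrand is measurable because $X$ is separable. To each pair $(y,v)$ associate

$$w=\big(y,\ \xi_p^{y,v}(T),\ \xi_p^{y,v}\big),\qquad c=\lambda\int_0^T\Delta_vf^0\,dt+\varepsilon(|y|+T).$$

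We claim that, for finitely many pairs $(y_i,v_i)$ and weights $\mu_i\ge0$,

$$q\Big(\sum\mu_iw_i\Big)+\sum\mu_ic_i\ge0.\tag{5.4}$$

By homogeneity we may assume $\sum\mu_i=1$. Fix $\rho\in(0,1)$ and divide $[0,T]$ into $n$ equal intervals. In each of them choose disjoint subintervals of relative lengths $\rho\mu_i$, and let $E_i$ be the union of the $i$-th ones.

The function $\chi_i=\mathbf 1_{E_i}-\rho\mu_i$ is bounded by $1$ and has mean zero on each of the $n$ intervals. Hence $\int_0^T\chi_i\eta\to0$ as $n\to\infty$ for every continuous $\eta$. By density, this convergence holds uniformly for $\eta$ in any compact subset of $L^1$. The functions $r\mapsto\mathbf 1_{[0,t]}(r)e^{A(t-r)}\Delta_{v_i}f(r)$ depend continuously on $t\in[0,T]$ in $L^1$, so they form such a subset. We can therefore choose $n$ so that, for all $i$,

$$\sup_t\Big|\int_0^t\chi_i(r)e^{A(t-r)}\Delta_{v_i}f(r)\,dr\Big|+\Big|\int_0^T\chi_i\Delta_{v_i}f^0\,dr\Big|\le\rho^2.\tag{5.5}$$

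Let $u_\rho$ equal $v_i$ on $E_i$ and $u$ elsewhere. Set $p_\rho=(x_0+\rho\sum\mu_iy_i,\,u_\rho)$ and $x_\rho=x_{p_\rho}$. Then $d(p_\rho,p)\le\rho\sum\mu_i(|y_i|+T)$, so $\|x_\rho-x_p\|_\infty=O(\rho)$. For $\phi=f,f^0$ we have

$$\phi(\cdot,x_\rho,u_\rho)=\phi(\cdot,x_\rho,u)+\sum\mathbf 1_{E_i}\Delta_{v_i}\phi+O(\rho^2)\quad\text{in }L^1,$$

because the error is $O(\rho)$ and is supported on a set of measure $\rho T$. By dominated convergence,

$$f(\cdot,x_\rho,u)-f(\cdot,x_p,u)=f_x(\cdot,x_p,u)(x_\rho-x_p)+o(\rho)\quad\text{in }L^1.$$

Put $\xi=\sum\mu_i\xi_p^{y_i,v_i}$. These two expansions, (5.5) and Gronwall's inequality give $x_\rho=x_p+\rho\xi+o(\rho)$ uniformly. They also give

$$\lambda\big(J(p_\rho)-J(p)\big)=\int_0^T\big[\ell_t(x_p+\rho\xi)-\ell_t(x_p)\big]dt+\rho\lambda\sum\mu_i\int_0^T\Delta_{v_i}f^0\,dt+o(\rho).$$

Compare the values of the minimized functional at $p_\rho$ and $p$, divide by $\rho$, and apply Fatou's lemma. This proves (5.4).

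We finish with the Mazur–Orlicz argument [13, 14]. Define

$$\tilde q(w)=\inf\Big\{q\Big(w+\sum\mu_iw_i\Big)+\sum\mu_ic_i\Big\},$$

the infimum being over all finite families with $\mu_i\ge0$. By (5.4), $-q(-w)\le\tilde q(w)\le q(w)$, and $\tilde q$ is sublinear. The Hahn–Banach theorem gives a linear $\Lambda\le\tilde q$. Since $\Lambda\le q$ and $X$ is reflexive, $\Lambda$ is represented by some $a\in\partial h(z_p)$ and $\gamma\in L^\infty(0,T;X^*)$. Testing $\Lambda\le q$ on $(0,0,\mathbf 1_Ee)$, with $E$ measurable and $e$ in a countable dense subset of $X$, gives $\gamma(t)\in\partial\ell_t(x_p(t))$ a.e. Finally, for $(w,c)$ associated with $(y,v)$ we have $\Lambda(-w)\le\tilde q(-w)\le c$, which is (5.3). ∎

*Proof of Theorem 5.1.* We first find $\lambda\ge0$, $a\in\partial h(\bar z)$ and $\gamma$ as in the lemma, with $(\lambda,a^1)\ne0$, such that (5.3) holds for $p=\bar p$ and $\varepsilon=0$. If $\bar p$ locally minimizes $\lambda J(p)+h(z_p)$ for some $\lambda>0$, the lemma provides them.

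Suppose that there is no such $\lambda$. Let $B$ be the closed unit ball about $\bar p$, and let $C$ be a Lipschitz constant of $J$ on $B$. The functional

$$\Phi_k(p)=\frac{J(p)-J(\bar p)}{k}+h(z_p)$$

is at least $-C/k$ on $B$, and is negative at some $p_k'$ with $d(p_k',\bar p)<1/k$. Ekeland's principle [5] gives $p_k\in B$ that minimizes $\Phi_k+k^{-1/2}d(\cdot,p_k)$ on $B$ and satisfies

$$\Phi_k(p_k)+k^{-1/2}d(p_k,p_k')\le\Phi_k(p_k')<0.$$

Thus $d(p_k,p_k')\le Ck^{-1/2}$, so $p_k\to\bar p$. Also $J(p_k)<J(\bar p)$, so $h(z_{p_k})>0$ by optimality.

For large $k$, the point $p_k$ locally minimizes $h(z_p)+(k^{-1/2}+C/k)\,d(p,p_k)$. The lemma with $\lambda=0$ gives a bounded sequence $a_k\in\partial h(z_{p_k})$ satisfying (5.3) with $\gamma=0$. The coefficients $f_x$ and $\Delta_vf$ of (5.2) at $p_k$ converge in $L^1$ to those at $\bar p$, uniformly in $v$. For $f_x$ this holds in operator norm, by dominated convergence, since the controls differ only on sets of vanishing measure. Gronwall's inequality and the variation of constants formula now give $\theta_k\to0$ such that

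$$\langle a_k^0,y\rangle+\langle a_k^1,G(T,0)y+\eta\rangle\ge-\theta_k(1+|y|),\qquad y\in X,\ \eta\in\mathcal R.\tag{5.6}$$

Taking $\eta=0$ and scaling $y$ gives $|a_k^0+G(T,0)^*a_k^1|\le\theta_k$. By (H3), it follows that $\liminf|a_k^1|>0$. Taking $y=s_0$ for $(s_0,s_1)\in S$ and using (5.1), we get

$$\liminf_{k\to\infty}\ \inf_{e\in D}\langle a_k^1,e\rangle\ge0,\qquad D=\overline{\operatorname{co}}\,(\mathcal R-\mathcal Q(S)).\tag{5.7}$$

Along a subsequence, $a_k\to a$ weakly, and $a\in\partial h(\bar z)$ because $h^\circ$ is upper semicontinuous [4, Proposition 2.1.1]. We show that $a^1\ne0$ by the usual argument (cf. [11, Chapter 4, Lemma 3.6]). By (H5), $D\supset e_0+B_1$, where $B_1$ is a ball about $0$ in a closed subspace $X_1$ of finite codimension. Suppose $a^1=0$. Then $\langle a_k^1,e_0\rangle\to0$, so (5.7) and the symmetry of $B_1$ show that $a_k^1\to0$ in norm on $X_1$. The same holds on a finite-dimensional complement of $X_1$. Hence $|a_k^1|\to0$, a contradiction. The limit of (5.6) is the required inequality, with $\lambda=0$ and $\gamma=0$.

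In either case, put $\psi^0=-\lambda$. Since $X$ is reflexive, $e^{A^*t}$ is strongly continuous, and the linear equation

$$\psi(t)=-e^{A^*(T-t)}a^1+\int_t^Te^{A^*(r-t)}\big[F(r)^*\psi(r)-\gamma(r)\big]dr$$

has a solution $\psi\in C([0,T];X^*)$. Then $(\psi(\cdot),\psi^0)\neq0$. As $f$ is $C^1$ in $x$, we have $F^*\psi-\gamma\in\partial_xH$ a.e., which is (2.3). For $\xi=\xi_{\bar p}^{y,v}$, Fubini's theorem gives

$$\langle\psi(T),\xi(T)\rangle-\langle\psi(0),y\rangle=\int_0^T\big[\langle\psi,\Delta_vf\rangle+\langle\gamma,\xi\rangle\big]dt.$$

Hence (5.3) becomes

$$\int_0^T\big[\langle\psi,\Delta_vf\rangle+\psi^0\Delta_vf^0\big]dt\le\langle a^0-\psi(0),y\rangle,\qquad y\in X,\ v\in\mathcal U.$$

The choice $v=\bar u$ yields $\psi(0)=a^0$, so $(\psi(0),-\psi(T))=a\in\partial h(\bar z)$. Finally, let $v$ equal a constant $u$ on an arbitrary measurable set and $\bar u$ elsewhere. Letting $u$ range over a countable dense subset of $U$ and using continuity in $u$, we obtain (2.4). ∎
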